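# CHORD APPROACH FOR SAMPLING CONVEX POLYGONAL SIGNALS WITH KERNELS OF LOW DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shukla and Dragotti proved that a convex bilevel polygon with $N$ corners is determined by its samples when the kernel reproduces polynomials up to degree $4N-3$. Known results on moments lower this degree to $2N-3$. We show that, for the levels 0 and 1, degree $N$ suffices, even to distinguish the polygon from every other convex body. For some kernels, degree $N-1$ does not suffice.

We then let the convex polygon carry an unknown nonzero polynomial of degree at most $r$. Annihilating filter methods use a degree proportional to the product $N(r+1)$. We prove that degree $N+C(r+1)$ determines the signal among all such polynomials on convex bodies, where $C$ is an absolute constant that we do not compute. For some kernels, degree $N+r-2$ does not suffice. The results concern uniqueness from exact samples.

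**Index Terms**— Finite rate of innovation, polynomial reproduction, shape from moments, convex polygons, weighted approximation.

## 1. INTRODUCTION

A signal described by finitely many parameters can often be recovered from uniform samples without being bandlimited. This is the subject of sampling with finite rate of innovation (FRI) [10]. When a compactly supported kernel reproduces polynomials, the samples give the moments of the signal [1]. A higher degree calls for a wider kernel, so one wants the smallest degree that still identifies the signal.

Shukla and Dragotti [9, Proposition 1] obtained degree $4N-3$ for convex bilevel polygons with $N$ corners by applying annihilating filters to Radon projections. For a polynomial of degree $r$ on such a polygon, they gave degree $(2N-1)(r+2)-1$. The best earlier bounds known to us come from the literature on moments. Milanfar et al. [6] recover a convex polygon from complex moments up to order $2N-3$, and the same order appears in recent work on single projections [8]. Lasserre and Putinar [5] obtain the edge lines from order $2N$ by Stokes' formula. For an unknown polynomial density that is nonzero at the corners, Gravin et al. [2] use a Hankel matrix of rank $(r+1)N$, and thus moments of order about $2(r+1)N$.

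Here we find the exact degree in the bilevel case, namely $N$ (Proposition 1). In the polynomial case we show that the degree which suffices for every kernel lies between $N+r-1$ and $N+C(r+1)$ (Proposition 2). The coefficient of $N$ therefore drops from $2(r+1)$ to its optimal value 1, with no condition on the sign or the zeros of the polynomial. This improves on the earlier bounds for every $r$ once $N$ exceeds an absolute constant.

Testing the difference of two signals against a polynomial of matching sign is an old idea from Markov's moment problem. It identifies sets of the form $\{p\ge0\}$ [7, 4]. It does not apply directly to a polygon, because the product of the edge equations is positive again beyond each corner. We use instead a product of chords that depends on both signals. The order $N$ also occurs in Kousholt's theorem [3] on surface tensors, which are a different kind of data.

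Section 2 develops the chord product and a way to localize it. Section 3 derives the sampling results, including an explicit bound in any dimension for densities that do not vanish on a whole facet. Section 4 concludes.

## 2. CHORD APPROACH

A *convex body* is a compact convex set with nonempty interior, and polygons are assumed to have nonempty interior. Polynomials are real, and degree means total degree. We write $1_X$ for the indicator of $X$, $|X|$ for its area, and $\|h\|_X=\sup_X|h|$.

### 2.1. Product of chords

**Lemma 1.** *Let $P$ be a convex polygon with at most $N$ corners, and let $K\subset\mathbb R^2$ be a convex body whose interior meets that of $P$. There are nonzero affine functions $\ell_1,\dots,\ell_m$, with $0\le m\le N$, such that at most one of them is negative at any point of $P\cup K$. Moreover, one of the polynomials $p=\pm\ell_1\cdots\ell_m$ satisfies*

$$p\,(1_P-1_K)=|p|\,1_{P\triangle K}. \tag{1}$$

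*Proof.* If one body contains the other, take $m=0$. Otherwise $\partial P$ meets both the interior and the complement of $K$. Each component $\Gamma_i$ of $\partial P\setminus K$ is then an open arc with distinct endpoints $a_i,b_i\in K$. It contains a corner, since otherwise it would be a segment lying in $K$. So there are $m\le N$ components.

Choose $\ell_i$ vanishing on the line $a_ib_i$, with $\ell_i\le0$ on $\Gamma_i$ and $\ell_i\ge0$ on the rest of $\partial P$. On $\operatorname{conv}\Gamma_i$ we have $\ell_i\le0$, and $\ell_j\ge0$ for $j\ne i$. We make three observations.

(a) *If $y\in P$ and $\ell_i(y)<0$, then $y\in\operatorname{conv}\Gamma_i$.* Indeed, the chord of $P$ through $y$ parallel to $a_ib_i$ has both ends in $\Gamma_i$.

(b) *If $y\in K$ and $\ell_i(y)<0$, then $y\in P$.* Let $z$ be the midpoint of $a_ib_i$. The segment $(z,y]$ lies in $K\cap\{\ell_i<0\}$. Its points near $z$ lie in $P$, because $P$ contains a triangle with base $a_ib_i$ and apex in $\{\ell_i<0\}$. If $y\notin P$, the segment meets $\partial P$, necessarily in $\Gamma_i$. But $\Gamma_i$ is disjoint from $K$.

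(c) *If $y\in P\setminus K$, then $y\in\operatorname{conv}\Gamma_i$ for some $i$.* Take a closed half-plane that contains $y$ and misses $K$. It meets $\partial P$ in a connected set, which lies in one $\Gamma_i$ and has $y$ in its convex hull.

By (a) and (b), at most one $\ell_i$ is negative at any point of $P\cup K$. By (b) and (c), $p=-\ell_1\cdots\ell_m$ is nonpositive on $K\setminus P$ and nonnegative on $P\setminus K$. ∎

Lemma 1 is all that bilevel polygons require. If the two bodies carry different polynomials, their intersection also contributes to the moments. The next two subsections control this contribution at a cost independent of $m$.

### 2.2. Windows

For a solid ellipse $E$, let $|x|_E$ be the distance from its centre in affine coordinates that make $E$ the unit disc. Let $\delta E$ be its dilation about the centre. A *$\delta$-copy* of $E$ is a translate of $\delta E$ contained in $E$. The letter $c\in(0,1)$ denotes an absolute constant, which may change from one argument to the next.

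A polynomial $h$ of degree at most $d$, where $d\ge1$, satisfies

$$|h(x)|\le\|h\|_E\max(1,2|x|_E)^d, \tag{2}$$

$$\int_Eh^2\ge c^d\,|E|\,\|h\|_E^2. \tag{3}$$

Inequality (2) is Chebyshev's growth bound along a diameter. For (3), the Markov–Kellogg inequality $|\nabla h|\le d^2\|h\|_E$ on the unit disc gives $|h|\ge\|h\|_E/2$ on a set of area at least $cd^{-4}$.

Also, for every affine $\ell$ there is a $\frac14$-copy $E'$ of $E$ with

$$\min_{E'}|\ell|\ge\tfrac12\|\ell\|_E. \tag{4}$$

To see this, write $\pm\ell=\alpha+\beta x_1$ on the unit disc with $\alpha,\beta\ge0$, and centre $E'$ at $(3/4,0)$.

Fix an integer $s\ge1$. **No constant below depends on $s$.** We consider weights $w=|p|^{1/s}$, where $p$ is a polynomial. Given a compact set $X$ and $\Lambda\ge1$, we call an ellipse $E\subset X$ a *$\Lambda$-window for $(w,X)$* if $\lambda=\min_Ew$ is positive and

$$w(x)\le\lambda\exp(\Lambda-|x|_E/\Lambda)\qquad(x\in X). \tag{5}$$

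This property persists when $\Lambda$ increases.

**Lemma 2.** *Let $E$ be a $\Lambda$-window for $(w,X)$. The following hold with $\Lambda'$ depending only on $\Lambda$.*

*(a) Every $\delta$-copy of $E$ with $\delta\ge\frac14$ is a $\Lambda'$-window for $(w,X)$.*

*(b) For each nonzero affine $\ell$, some $\frac14$-copy of $E$ is a $\Lambda'$-window for $(w|\ell|^{1/s},X)$.*

*(c) If $E'$ is a $\Lambda$-window for $(w,X')$ and $E\cup E'\subset X\cap X'$, then $E'\subset2\Lambda^2E$, and $E$ is a $\Lambda'$-window for $(w,X\cup X')$.*

*Proof.* A $\delta$-copy $E'$ satisfies $\min_{E'}w\ge\lambda$ and $|x|_E\ge\delta|x|_{E'}-1$. This gives (a).

For (b), take $E'$ from (4). Then $|\ell(x)|\le2(1+|x|_E)\min_{E'}|\ell|$. Half of the exponential decay in (5) absorbs the factor $2(1+|x|_E)$, up to a constant depending on $\Lambda$.

For (c), put $\lambda'=\min_{E'}w$. The two window inequalities give $e^{-\Lambda}\le\lambda'/\lambda\le e^\Lambda$. Applying (5) on $E'$ then gives $E'\subset2\Lambda^2E$. Hence $|x|_E\le2\Lambda^2(1+|x|_{E'})$ for all $x$. On $X'$ we therefore have $w(x)\le\lambda\exp(2\Lambda+1-|x|_E/(2\Lambda^3))$. ∎

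Chord products have windows of a quality independent of the number of chords. The proof combines a weighted Fekete triangle with the usual argument for the exponential decay of log-concave functions.

**Lemma 3.** *There is an absolute constant $A$ with the following property. Let $X$ be a planar convex body. Let $\ell_1,\dots,\ell_t$, $t\ge0$, be nonzero affine functions, at most one of which is negative at each point of $X$. If $w=|\ell_1\cdots\ell_t|^{1/s}$, then $(w,X)$ has an $A$-window.*

*Proof.* Choose a triangle $T\subset X$, with vertices $v_0,v_1,v_2$, that maximizes $|T|\,w(v_0)w(v_1)w(v_2)$. The maximum is positive. Let $\beta_j$ be the barycentric coordinates of $T$. Replacing $v_j$ by $x$ gives

$$|\beta_j(x)|\,w(x)\le w(v_j)\qquad(x\in X). \tag{6}$$

Let $E_0$ be the Steiner inellipse of $T$, dilated by $\frac12$. Then $\beta_j\ge\frac16$ on $E_0$, and $T\subset4E_0$. At most three of the $\ell_i$ are negative somewhere on $T$, since each such function is negative at a vertex. Three applications of (4), together with (2), give a $\frac1{64}$-copy $E$ of $E_0$ on which these functions satisfy $|\ell_i|\ge c\|\ell_i\|_T$.

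To the remaining $\ell_i$ we apply the weighted arithmetic–geometric mean inequality. Together with (6), this yields

$$c^3\prod_jw(v_j)^{\beta_j(y)}\le w(y)\le6\min_jw(v_j)\qquad(y\in E).$$

Consequently $\max_jw(v_j)\le(6/c^3)^6\min_jw(v_j)$, and $\lambda=\min_Ew\ge c^3\min_jw(v_j)$.

Take coordinates in which $E$ is the unit disc. The $|v_j|$ are bounded by an absolute constant, so $1+|x|$ is at most an absolute multiple of $\max_j|\beta_j(x)|$. Thus (6) gives an absolute $B\ge1$ with

$$w(x)\le\frac{B\lambda}{1+|x|}\qquad(x\in X). \tag{7}$$

It remains to make the decay exponential. Put $L=18eB$, take $x\in X$ with $|x|\ge16L$, and set $\kappa=L/|x|$. Consider the three values of $\theta$ for which $\theta/(1-\theta)\in\{\kappa,4\kappa,16\kappa\}$. They satisfy $\kappa/2\le\theta\le16\kappa$. The inequality

$$|\ell_i(\theta x)|\ge\tfrac13\big((1-\theta)|\ell_i(0)|+\theta|\ell_i(x)|\big)$$

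holds even without the factor $\frac13$ unless $\ell_i(0)$ and $\ell_i(x)$ have opposite signs. That happens for at most two indices. For such an index, the inequality fails only if the ratio of the two summands lies in $(\frac12,2)$, which excludes at most one value of $\theta$.

For a remaining value of $\theta$, the mean inequality and (7) give

$$\frac\lambda9\Big(\frac{w(x)}\lambda\Big)^\theta\le\frac19w(0)^{1-\theta}w(x)^\theta\le w(\theta x)\le\frac{2B\lambda}L=\frac\lambda{9e}.$$

Hence $w(x)\le\lambda e^{-1/\theta}\le\lambda e^{-|x|/(16L)}$. Using (7) for $|x|<16L$, we obtain the lemma with $A=16L$. ∎

### 2.3. Localizing polynomials

We need a classical case of Bernstein's weighted approximation problem. If $\psi$ is continuous with compact support on $\mathbb R$ and $a,\varepsilon>0$, there is a polynomial $v$ with

$$|v(t)-\psi(t)|\le\varepsilon e^{a|t|}\qquad(t\in\mathbb R). \tag{8}$$

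Indeed, suppose a finite signed measure $\mu$ annihilates all functions $t^ke^{-a|t|}$. The Fourier transform of $e^{-a|t|}\mu$ is analytic in a strip and has zero Taylor series at the origin. So $\mu=0$, and the Hahn–Banach theorem gives (8).

**Lemma 4.** *Let $E$ be a $\Lambda$-window for $(|p|^{1/s},X)$. Let $h$ be measurable on $X$ and equal on $E$ to a nonzero polynomial $\tau$ of degree at most $2s$. Assume*

$$|h(x)|\le\|\tau\|_E\big(\Lambda(1+|x|_E)\big)^{2s}\qquad(x\in X).$$

*Then there is a polynomial $q$, nonnegative outside $E$, with $\int_Xphq>0$ and $\deg q\le C_\Lambda s$. Here $C_\Lambda$ depends only on $\Lambda$.*

*Proof.* Make $E$ the unit disc, and normalize $\min_E|p|=\|\tau\|_E=1$. Changing the signs of both $p$ and $h$ if necessary, assume $p\ge1$ on $E$.

Given $\eta>0$, there is a polynomial $u(x)$, depending only on $\Lambda$ and $\eta$, such that

$$u\ge1\ \text{ for }|x|\le\tfrac14,\qquad |u|\le3\ \text{ for }|x|\le\tfrac12,\qquad |u|\le\eta e^{|x|/(4\Lambda)}\ \text{ for }|x|\ge\tfrac12.$$

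To construct it, take an even $\psi$ with values in $[0,2]$, equal to 2 for $|t|\le\frac14$ and to 0 for $|t|\ge\frac12$. Apply (8) with $a=1/(4\Lambda)$ and $\varepsilon=\min(\eta,\frac12)$, and evaluate the even part of $v$ at $|x|$.

For a positive integer $j$, define

$$q=u^{2s}(\tau+M),\qquad M(x)=(2|x|)^{2s}|x|^{2js}.$$

By (2), $|\tau|\le M$ outside $E$, so $q\ge0$ there. Moreover,

$$\int_Xphq\ge\int_Ep\,\tau^2u^{2s}-2\int_X|ph|\,Mu^{2s}. \tag{9}$$

The first integral on the right is at least $\int_{|x|\le1/4}\tau^2\ge c^s$, by (2) and (3). We keep this value of $c$ and split the second integral.

On $|x|\le\frac12$, which has area less than 1, the integrand is at most $(9e^\Lambda4^{-j})^s$. Choose $j$ so that $9e^\Lambda4^{-j}\le c/8$.

On $|x|\ge\frac12$, the integrand is at most $(\eta^2G(x))^s$, where

$$G(x)=4\Lambda^2(1+|x|)^2|x|^{2j+2}e^{\Lambda-|x|/(2\Lambda)}.$$

Put $H=\max(\sup G,\int_{\mathbb R^2}G)$, so that $\int G^s\le H^s$. Choose $\eta$ so that $\eta^2H\le c/8$.

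The right side of (9) is now at least $c^s-4(c/8)^s>0$. Finally, $\deg q\le(2\deg u+2j+2)s$, and both $j$ and $u$ depend only on $\Lambda$. ∎

### 2.4. Example: different polygons with many equal moments

Let $N\ge3$, $0\le r\le N-2$ and $k=\lfloor r/2\rfloor$. Identify the plane with $\mathbb C$. Let $P$ be the regular polygon whose corners are the $N$th roots of unity, and let $K$ be its rotation by $\pi/N$. Choose a nonzero polynomial $\rho$ of degree at most $k$ in $|z|^2$ such that

$$\int_P\rho\,z^N|z|^{2j}=0\qquad(0\le j<k).$$

These integrals are real by symmetry, so this is a system of $k$ homogeneous equations in $k+1$ unknowns. For $k=0$, take $\rho=1$.

The moments of $\rho1_P$ and $\rho1_K$ against $z^a\bar z^b$ vanish unless $N$ divides $a-b$, and they coincide when $a=b$. If $a+b\le N+2k-1<2N$, the only other case is $|a-b|=N$. There both moments vanish by the choice of $\rho$. So all moments agree up to order $N+2k-1\ge N+r-2$. In particular, **$1_P$ and $1_K$ have equal moments up to order $N-1$.**

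For $r\ge N-1$ we use the triangles $T_i=\{0\le x_2\le1,\ ix_2\le x_1\le(i+1)x_2\}$, $i=0,1$. Choose univariate polynomials $h_0,h_1$ of degree at most $r$, not both zero, with

$$\int_0^1h_0(t)t^j\,dt=\int_1^2h_1(t)t^j\,dt\qquad(0\le j\le2r).$$

This is possible because there are $2r+1$ equations in $2r+2$ unknowns. Neither polynomial is zero, since the other would then be orthogonal to itself. The substitution $x_1=tx_2$ shows that the two signals $x_2^rh_i(x_1/x_2)1_{T_i}$ have equal moments up to order $2r\ge N+r-1$.

## 3. SAMPLING OF POLYGONAL SIGNALS

### 3.1. Sampling setup and kernel

Let $\varphi$ be a bounded, measurable, compactly supported kernel. After rescaling the axes to unit sampling intervals, the samples of a signal $g$ are

$$S_k=\int g(x)\varphi(x-k)\,dx,\qquad k\in\mathbb Z^2.$$

We say that $\varphi$ *reproduces degree $n$* if every polynomial $q$ of degree at most $n$ can be written as $\sum_kc_k\varphi(x-k)$. For compactly supported $g$ we then have $\int gq=\sum_kc_kS_k$. Therefore the difference $f$ of two signals with equal samples satisfies

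$$\int fq=0\qquad(\deg q\le n). \tag{10}$$

In general, reproduction of degree $n$ gives no more than (10). Let $L_k$ be the Lagrange basis of degree $n$ on the nodes $\Delta=\{k\in\mathbb Z_{\ge0}^2:k_1+k_2\le n\}$. Define

$$\varphi_n(x-k)=L_k(x)\qquad(x\in[0,1)^2,\ k\in\Delta),$$

and let $\varphi_n$ vanish elsewhere. For $\deg q\le n$, the identity $\sum_kq(k)\varphi_n(x-k)=q(x)$ holds on the unit cell. Applying it to translates of $q$ shows that it holds everywhere.

For a signal supported inside the unit cell, every sample taken with $\varphi_n$ is a combination of moments of order at most $n$. Scaling and translation preserve equality of moments up to a given order. Hence any pair from Section 2.4 whose moments agree up to order $n$ gives two signals that $\varphi_n$ cannot distinguish.

### 3.2. Bilevel polygons

Let $P$ be a convex polygon with at most $N$ corners and let $K$ be any convex body. Suppose that $f=1_P-1_K$ satisfies (10) with $n=N$. The bodies have the same area and centroid, so their interiors meet. The polynomial $p$ of Lemma 1 has degree at most $N$, and so

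$$0=\int fp=\int_{P\triangle K}|p|.$$

Since $p$ vanishes only on finitely many lines, $P\triangle K$ has zero area. Thus $P=K$. Together with the regular polygons of Section 2.4 and the kernel $\varphi_{N-1}$, this proves the following.

**Proposition 1.** *Let $N\ge3$, and let $P$ be a convex polygon with at most $N$ corners. If the kernel reproduces degree $N$, the samples of $1_P$ determine $P$ among all planar convex bodies. There is a kernel reproducing degree $N-1$ for which two different convex $N$-gons have identical samples.*

The $j$th powers of $N+1$ pairwise nonproportional linear forms span the binary forms of degree $j$, for each $j\le N$. In tomographic terms, the first $N+1$ moments of the Radon projections at any $N+1$ distinct angles in $[0,\pi)$ therefore determine $P$.

### 3.3. Piecewise polynomials

Let $P$ and $K$ be as above, and let $\rho,\sigma$ be nonzero polynomials of degree at most $r$. Put $s=r+1$ and

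$$f=\rho1_P-\sigma1_K.$$

Suppose that (10) holds with $n=N+Cs$. We show in four steps that $\rho=\sigma$ and $P=K$, provided $C$ exceeds finitely many absolute constants. The aim is to find a window for the chord product inside $P\cap K$.

**Step 1: windows must overlap both bodies.** Let $p$ be a polynomial of degree at most $N$. Suppose that $E_P\subset P$ and $E_K\subset K$ are both $\Lambda$-windows for $(|p|^{1/s},P\cup K)$. We claim that, if $C$ is large enough in terms of $\Lambda$ alone, then

$$\tfrac12E_P\cup\tfrac12E_K\subset P\cap K. \tag{11}$$

This step treats the two bodies symmetrically, so we may assume $1=\|\rho\|_{E_P}\ge\|\sigma\|_{E_K}$. Consider $E_P$, $E_K$ and all their $\frac14$-copies. By Lemma 2(c) and (2), the norms of a polynomial of degree at most $s$ on any two of these ellipses differ by a factor of at most $R^s$. Here $R\ge1$ depends only on $\Lambda$. For each such copy $E$,

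$$|f(x)|\le|\rho(x)|+|\sigma(x)|\le2R^s(2+2|x|_E)^s.$$

It follows that

(∗) *on no such copy $E$ does $f$ equal a polynomial $\tau$ of degree at most $s$ with $\|\tau\|_{E_P}\ge\frac12$.*

Otherwise $\|\tau\|_E\ge R^{-s}/2$, and so $|f(x)|\le\|\tau\|_E(3R(1+|x|_E))^{2s}$. Lemmas 2(a) and 4 would give $q$ with $\int fpq>0$ and with $\deg q/s$ bounded in terms of $\Lambda$. This contradicts (10).

If a point of $\frac12E_P$ lay outside $K$, a separating line would give a $\frac14$-copy of $E_P$ disjoint from $K$. On that copy $f=\rho$, contrary to (∗). Hence $\frac12E_P\subset K$.

Now $f=\rho-\sigma$ on $\frac14E_P$. By (∗), $\|\rho-\sigma\|_{E_P}<\frac12$, so $\|\sigma\|_{E_P}>\frac12$. If a point of $\frac12E_K$ lay outside $P$, then $f=-\sigma$ on some $\frac14$-copy of $E_K$, again contrary to (∗). This proves (11).

**Step 2: the constant weight.** Let $a$ and $b$ be the maxima of $\|\ell\|_P/\|\ell\|_K$ and $\|\ell\|_K/\|\ell\|_P$, respectively, over nonzero affine $\ell$. Both are at least 1. We show that they are bounded by an absolute constant.

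By John's theorem there is an ellipse $J$ with $J\subset P\subset2J$. The definition of $b$ gives $K\subset2bJ$, so $\|\rho\|_K\le(4b)^s\|\rho\|_P$ by (2). Choose $\ell$ with $\|\ell\|_K=1$ and $\|\ell\|_P=a$. Using (10) with $q=\rho\ell^{2s}$, we obtain

$$c^s|P|\,a^{2s}\|\rho\|_P^2\le\int_P\rho^2\ell^{2s}=\int_K\rho\sigma\ell^{2s}\le|K|(4b)^s\|\rho\|_P\|\sigma\|_K.$$

For the first inequality, restrict the integral to the copy of $J$ given by (4), and apply (2) and (3). Symmetrically,

$$c^s|K|\,b^{2s}\|\sigma\|_K^2\le|P|(4a)^s\|\rho\|_P\|\sigma\|_K.$$

Multiplying the two estimates gives $ab\le16/c^2$.

Let $E_P^0$ and $E_K^0$ be $A$-windows for $(1,P)$ and $(1,K)$. By (5), $P\subset A^2E_P^0$, and hence $P\cup K\subset bA^2E_P^0$. Likewise $P\cup K\subset aA^2E_K^0$. Both ellipses are thus windows for $(1,P\cup K)$ with an absolute constant. By Step 1 they satisfy (11). In particular, the interiors of $P$ and $K$ meet.

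**Step 3: adding the chords one at a time.** Take $\ell_1,\dots,\ell_m$ from Lemma 1, and put $w_t=|\ell_1\cdots\ell_t|^{1/s}$. Lemma 3 gives $A$-windows $E_P^t$ for $(w_t,P)$ and $E_K^t$ for $(w_t,K)$. We show by induction that these pairs satisfy (11). Step 2 covers $t=0$. Assume (11) for some $t<m$.

1. Both half-ellipses lie in $P\cap K$. By Lemma 2(a) and (c), $\frac12E_P^t$ is a $\Lambda_0$-window for $(w_t,P\cup K)$, where $\Lambda_0$ depends only on $A$.
2. By Lemma 2(b), some ellipse $E'\subset\frac12E_P^t$ is a $\Lambda_1$-window for $(w_{t+1},P\cup K)$, where $\Lambda_1$ depends only on $\Lambda_0$.
3. Both $E'$ and $E_P^{t+1}$ lie in $P$. By Lemma 2(c), $E_P^{t+1}$ is a $\Lambda_2$-window for $(w_{t+1},P\cup K)$, where $\Lambda_2$ depends only on $A$ and $\Lambda_1$. Since $E'\subset K$, the same holds for $E_K^{t+1}$.
4. Step 1, with $\Lambda=\Lambda_2$ and $p=\ell_1\cdots\ell_{t+1}$, gives (11) for $t+1$.

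Each round starts from fresh $A$-windows and inherits only the inclusion (11). The constants therefore do not accumulate, and one absolute $C$ serves for all $t$.

**Step 4: identification.** Let $p$ be the polynomial in (1). By Step 3, $E=\frac12E_K^m$ lies in $P\cap K$. By Lemma 2(a), it is a window for $(|p|^{1/s},K)$ with an absolute constant. For any polynomial $q$, identity (1) gives

$$\int f\rho pq=\int_{P\triangle K}\rho^2|p|\,q+\int_Kp\,\rho(\rho-\sigma)\,q. \tag{12}$$

Suppose $\rho\ne\sigma$. Apply Lemma 4 on $K$ with $h=\tau=\rho(\rho-\sigma)$, whose growth is controlled by (2). The resulting $q$ makes the last integral positive. It is also nonnegative on $P\triangle K$, which lies outside $E$. Thus (12) is positive. Since $\deg(\rho pq)\le N+Cs$ for a sufficiently large absolute $C$, this contradicts (10).

Hence $\rho=\sigma$. Taking $q=1$ in (12) now gives $P=K$. Combining this with Section 2.4 and the kernel $\varphi_{N+r-2}$, we obtain our second result.

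**Proposition 2.** *There is an absolute integer $C$ such that the following holds for all $N\ge3$ and $r\ge0$. Let $g=\rho1_P$, where $P$ is a convex polygon with at most $N$ corners and $\rho$ is a nonzero polynomial of degree at most $r$. If the kernel reproduces degree*

$$N+C(r+1),$$

*then the samples of $g$ determine both $\rho$ and $P$ among all pairs consisting of a nonzero polynomial of degree at most $r$ and a planar convex body. There is a kernel reproducing degree $N+r-2$ for which two different signals of the form $g$ have identical samples.*

### 3.4. Multidimensional extension

The chord construction is planar. A weaker additive bound, with explicit constants, holds in every dimension under extra assumptions. It follows by adapting the Stokes argument of [5]. Samples on $\mathbb Z^d$ are defined as in Section 3.1.

Let $P,K\subset\mathbb R^d$ be full-dimensional convex polytopes with at most $F$ facets. Let $\rho,\sigma$ be polynomials of degree at most $r$ that do not vanish identically on any facet of $P$ and $K$, respectively. Suppose that $\rho1_P-\sigma1_K$ satisfies (10) with $n=3F+3r$. Let $p_P,p_K$ be the products of the facet equations, taken positive in the respective interiors.

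For a polynomial vector field $Y$, put $q=\rho\operatorname{div}(p_PY)+2p_PY\cdot\nabla\rho$ and $W=\sigma\nabla\rho-\rho\nabla\sigma$. Then

$$\rho q=\operatorname{div}(\rho^2p_PY),\qquad \sigma q=\operatorname{div}(\rho\sigma p_PY)+p_PY\cdot W.$$

The divergence theorem gives $\int_P\rho q=0$. Hence $\int_K\sigma q=0$ whenever $\deg q\le n$.

First take $Y=p_Pp_KW$, for which $\deg q\le3F+3r$. We get $\int_Kp_P^2p_K|W|^2=0$. So $W=0$, and $\sigma=\gamma\rho$ for a constant $\gamma\ne0$.

Next take $Y(x)=p_P(x)\,(x-z)$ with $z$ interior to $K$, for which $\deg q\le2F+r$. With $\nu$ the outer normal, we get

$$\int_{\partial K}\rho^2p_P^2\,(x-z)\cdot\nu=0.$$

Since $(x-z)\cdot\nu>0$, the polynomial $p_P$ vanishes on every facet of $K$. By symmetry, $P$ and $K$ have the same facet hyperplanes.

Finally, testing against $\rho$ times affine functions shows that $P$ and $K$ have the same centroid for the weight $\rho^2$. They are therefore the same cell of this hyperplane arrangement. So $P=K$, and then $\gamma=1$. We have proved the following.

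**Proposition 3.** *Consider signals $\rho1_P$ in $\mathbb R^d$, where $P$ is a full-dimensional convex polytope with at most $F$ facets, $\deg\rho\le r$, and $\rho$ does not vanish identically on any facet. If the kernel reproduces degree $3F+3r$, different signals of this class have different samples.*

## 4. CONCLUSION

The degree $4N-3$ in the sampling theorem of [9] can be replaced by $N$ for convex polygons with levels 0 and 1. No smaller degree works for all kernels. An unknown polynomial intensity of degree $r$, including an unknown constant level, adds only $O(r+1)$ to this degree, uniformly in $N$.

We have not determined the best constant $C$, and the proofs do not give a closed-form reconstruction. The lower bounds also leave open whether particular kernels, such as tensor-product B-splines, succeed at a lower degree.
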